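\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\res}{\kappa}
\newcommand{\lr}{\gamma}
\newcommand{\ds}{\dot{\sigma}}
\newcommand{\dds}{\ddot{\sigma}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\cnorm}[1]{\| #1 \|_*}
\newcommand{\rms}[1]{\| #1 \|_{\mathrm{av}}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Approximation and Gradient Descent Training \\ above the Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Approximation rates for trained neural networks are usually derived by linearization. This confines the learning rate to the stable range $\lr < 2/\lambda$, where $\lambda$ is the largest eigenvalue of the neural tangent kernel (NTK). We prove approximation rates arbitrarily far above this threshold. We consider deep networks of width $m$ on the sphere $\mathbb{S}^{d-1}$, whose last hidden layer has softplus activation and is trained on the continuous $L_2$ loss. If the biases of this layer are trained, then for every fixed $\lr \ne 2/\lambda$ gradient descent approximates targets of Sobolev smoothness $0<s<1$ with error $m^{-s/(2d+8)+\varepsilon}$, with probability tending to one. The same holds if its weights are trained as well, provided the depth is at least a multiple of $\log(2+\lr)$. Above the threshold, the loss first grows to order $m$ and the NTK changes by order one, yet the exponent is the same as for small learning rates.
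\end{abstract}

\smallskip
\noindent \textbf{Keywords:} deep neural networks, approximation, gradient descent, large learning rates, catapult phase

\smallskip
\noindent \textbf{AMS subject classifications:} 41A25, 65K10, 68T07

\section{Introduction}

Approximation theory for neural networks provides weights $\theta$ with
\[
  \|f_\theta - f\| \lesssim m^{-r}
\]
for targets $f$ in a smoothness class, where $m$ is the size of the network \cite{Yarotsky2017,DeVore2021}. These weights are constructed by hand. We ask for which learning rates $\lr$ plain gradient descent finds weights of this kind.

\emph{Trained approximation rates} for Sobolev targets are shown by Gentile and Welper \cite{GentileWelper2022,Welper2023} for gradient flow and by Welper \cite{Welper2024} for gradient descent. Recent statistical counterparts for deep networks are \cite{Zhou2026a,Zhou2026b}. All these arguments compare the evolution of the residual $\res = f_\theta - f$ with the linear dynamics of the neural tangent kernel (NTK) $H$ \cite{Jacot2018,Chizat2019}. For gradient descent, this is the iteration $\res \mapsto (I - \lr H)\res$, which diverges if $\lr > 2/\|H\|$. The theorems in \cite{Welper2024} are stated for much larger learning rates, but do not hold in that generality, see Section \ref{sec:comparison}.

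\emph{Large learning rates} are nonetheless used with success \cite{Lewkowycz2020,Cohen2021}. Wide networks then go through a \emph{catapult}: the loss grows to the order of the width, the NTK shrinks, and training resumes. The effect was discovered in \cite{Lewkowycz2020} and has been analyzed for linear, quadratic and homogeneous shallow models \cite{Lewkowycz2020,Zhu2022,Meltzer2023,GessHeydecker2026}. There are also local results on self-stabilization and convergence near a manifold of minimizers \cite{Damian2023,MacDonald2025,MacDonaldVidal2026}. For classification losses, convergence is known for arbitrary learning rates \cite{Wu2023,Cai2024,Emmanouilidis2026}.

These results concern finitely many training samples, and we know of no approximation rate above the stability threshold. The continuous loss poses a new problem, because its NTK has no positive smallest eigenvalue. The catapult produces a residual of size $\sqrt{m}$ in a fully nonlinear regime, and any part of it that leaks into high frequencies decays too slowly to be removed afterwards.

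We show that gradient descent still approximates, with an exponent that does not depend on the learning rate. The proof has three main ingredients.
\begin{enumerate}
  \item A gradient descent step of any length and either sign leaves a neuron below the position that gradient flow would give it. This makes the catapult terminate in a strictly stable state.
  \item By rotational symmetry, the leak into spherical harmonics of degree $k$ has relative size $m^{-ck}$, down to the level $m^{-1/2}$ of the random fluctuations. Hence only finitely many degrees need to be repaired.
  \item A Gaussian integration by parts shows that the NTK is still coercive after the catapult.
\end{enumerate}
The first is related to the monotone comparison with gradient flow in \cite{Kreisler2023} and to the negative bias drift in \cite{Ahn2023}. To exclude marginal stability we use the second order decrease of the sharpness, as in \cite{Damian2023,MacDonald2025}. For the last, stable phase of training, we adapt the comparison with reference weights from \cite{JiTelgarsky2020}.

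\paragraph{Overview}

We state the theorem in Section \ref{sec:main}. Section \ref{sec:limit} proves convergence for an infinite width model of the catapult. Section \ref{sec:kernels} relates this model to finite networks, and Section \ref{sec:dynamics} completes the proof.

\paragraph{Notations}

We write $A \lesssim B$ for $A \le CB$ and $A \lessapprox B$ for $A \le m^{o(1)} B$. Generic constants $c,C>0$ never depend on the width $m$ or the step $n$. Constants that depend on no parameter are called absolute. Integrals are over the sphere, unless limits are given. Kernels are identified with their integral operators, whose norms $L_2 \to L_2$ and $L_2 \to H^1$ are $\|\cdot\|$ and $\|\cdot\|_{1,0}$. A kernel is \emph{zonal} if it depends only on $x^T y$. It then acts as a scalar on the spherical harmonics of each degree. If it is also non-negative, its norm is its eigenvalue on the constants.

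\section{Main Results}
\label{sec:main}

Let $D = \mathbb{S}^{d-1}$, $d \ge 2$, carry the uniform probability measure. We train by gradient descent with constant learning rate,
\begin{align} \label{eq:gd}
  \theta^{n+1} & = \theta^n - \lr \nabla \mathcal{L}(\theta^n), &
  \mathcal{L}(\theta) & = \frac{1}{2} \|f_\theta - f\|_{L_2(D)}^2.
\end{align}
The residual is $\res^n := f_{\theta^n} - f$, and $J_n$ is the derivative of $\theta \mapsto f_\theta \in L_2(D)$ at $\theta^n$.

\subsection{Deep Networks with Large Learning Rates}

\paragraph{Network}

The network has $L \ge 2$ hidden layers of width $m$:
\begin{equation} \label{eq:network}
  \begin{aligned}
    f^1(x) & = W^0 x + b^0, \\
    f^{\ell+1}(x) & = m^{-1/2} W^\ell \varphi(f^\ell(x)) + b^\ell, \qquad \ell = 1, \dots, L-1, \\
    f_\theta(x) & = m^{-1/2} \sum_{r=1}^m a_r \sigma(f^L_r(x)).
  \end{aligned}
\end{equation}
Initially, all entries of $W^\ell$ and $b^\ell$ are standard normal and the $a_r$ are uniform signs, all independent. We train the last hidden layer, in one of two modes:
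\begin{align*}
  \eta = 0: \quad & \theta = b^{L-1}, &
  \eta = 1: \quad & \theta = (W^{L-1}, b^{L-1}).
\end{align*}
Both problems are non-convex. They correspond to the bias training and the weight training in the two theorems of \cite{Welper2024}.

\paragraph{Activation Functions}

The untrained layers use the ELU, $\varphi(t) = t$ for $t \ge 0$ and $\varphi(t) = e^t - 1$ for $t<0$. The trained layer uses the softplus $\sigma(t) = \log(1+e^t)$, which satisfies
\begin{align} \label{eq:activation}
  0 < \ds & < 1, & \ds(t) \le \sigma(t) & \le e^t, & \dds & > 0.
\end{align}
Moreover, $\ds$ and its derivatives are holomorphic and bounded for $|\im t| \le 2$.

\paragraph{Smoothness}

Let $P_k$ project onto the spherical harmonics of degree $k$ and let $Q_k := \sum_{i \ge k} P_i$. The Sobolev space $H^s$ has the norm $\|v\|_s^2 = \sum_k (1+k)^{2s} \|P_k v\|_{L_2}^2$.

\paragraph{Neural Tangent Kernel}

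Define $\Sigma^1(x,y) = 1 + x^T y$ and
\begin{align*}
  \Sigma^{\ell+1}(x,y) & = 1 + \E_{g \sim \mathcal{N}(0,\Sigma^\ell)} \big[ \varphi(g(x)) \varphi(g(y)) \big], &
  \Sigma & := \Sigma^L.
\end{align*}
With $g \sim \mathcal{N}(0,\Sigma)$, the infinite width limit of $J_0 J_0^*$ is
\begin{align} \label{eq:ntk}
  H(x,y) & = K(x,y) \, \E\big[ \ds(g(x)) \ds(g(y)) \big], &
  K & := 1 + \eta (\Sigma - 1).
\end{align}
We set $\lambda := \|H\|$. Since $1 \le K \le 3$ by Lemma \ref{lemma:forward}, we have $1/4 \le \lambda \le 3$. Thus the stability threshold $2/\lambda$ is at most $8$, for every depth and dimension.

\paragraph{Result}

\begin{theorem} \label{th:main}
  There is an absolute constant $c_0 > 0$ with the following property. Let $f \in H^s$ with $0<s<1$, let $\varepsilon > 0$, and train the network \eqref{eq:network} by \eqref{eq:gd} with any fixed learning rate $0 < \lr \ne 2/\lambda$. If $\eta = 1$ and $\lr > 2/\lambda$, assume in addition that
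  \begin{equation} \label{eq:depth}
    0.7^L \lr^{12} \le c_0 \sqrt{d}.
  \end{equation}
  Let $N := \lceil \log^2 m \rceil$. Then the following holds with probability tending to one as $m \to \infty$.
  \begin{enumerate}
    \item For all $N \le n \le m$,
    \begin{equation} \label{eq:rate}
      \|f_{\theta^n} - f\|_0 \le m^\varepsilon \min\{n, \sqrt{m}\}^{-\frac{s}{d+4}}.
    \end{equation}
    \item If $\lr > 2/\lambda$, then
    \begin{align} \label{eq:catapult}
      \max_{n \le N} \|\res^n\|_0 & \gtrsim \sqrt{m}, &
      \|J_N J_N^*\| & < \frac{2}{\lr} < \|J_0 J_0^*\|.
    \end{align}
  \end{enumerate}
\end{theorem}

The proof is completed in Section \ref{sec:proof}. After $\sqrt{m}$ steps, the error is at most $m^{-s/(2d+8)+\varepsilon}$. For bias training, the threshold itself is the only excluded learning rate. For weight training, \eqref{eq:depth} admits any given $\lr$ in every dimension if $L \ge C \log(2+\lr)$, and at every depth if $d$ is polynomially large in $\lr$. No assumption on the NTK is needed. By \eqref{eq:catapult}, the training is not a small perturbation of a linear iteration.

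With the coercivity order $\beta := (d+4)/2$, the exponent of the final error is $s/(4\beta)$. This is more than twice the exponent that \cite[Theorem 2.2]{Welper2024} states, for a similar architecture, under a coercivity assumption of order $\beta$. We do not claim that it is optimal.

The theorem has some limitations. The proof relies on the uniform measure. The width from which on the estimates hold depends on $\lr$ and is not quantified, so the theorem does not say that large learning rates are faster. Finally, we do not know whether \eqref{eq:depth} can be removed. It is needed only for Lemmas \ref{lemma:output} and \ref{lemma:bounded}.

\subsection{Comparison with Earlier Learning Rate Bounds}
\label{sec:comparison}

The theorems in \cite{Welper2024} allow $\lr$ to grow like a power of $m$ and assert $\|\res^n\|_0 \lesssim \|\res^0\|_0$. This assertion fails for unbounded $\lr$. Take the shallow ReLU network of \cite[Theorem 2.1]{Welper2024} with $f=0$ and $\lr = \log m$. In the first step the biases move by $O(m^{-1/2} \log m)$, so each of the $m$ summands has linearization error $O(m^{-5/4} \log^{3/2} m)$ in $L_2$. Hence $\res^1 = (I - \lr J_0 J_0^*) \res^0 + o(1)$ in probability. Since $J_0 J_0^*$ converges to an injective operator and $\res^0$ converges in law to a non-zero Gaussian process, $\|\res^1\|_0 / \|\res^0\|_0 \to \infty$ in probability.

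The cause is in the proof of \cite[Lemma 3.2]{Welper2024}. There, the mean value theorem produces the residual at an intermediate point, which is then replaced by $\res^n$. This drops the term of order $\lr^2$. We use no result of that paper below.

\section{Gradient Descent Convergence at Infinite Width}
\label{sec:limit}

During the catapult, the target is negligible and the rescaled residual $\lr m^{-1/2} \res^n$ is close to a constant $\xi_n$. This section studies the recursion for these constants in an abstract setting.

Let $K$ be a continuous, zonal, positive semi-definite kernel with $1 \le K \le 3$ and set
\begin{align*}
  \bar{k} & := \int K(x,y) \, dy, &
  \epsilon_K & := \int |K(x,y) - \bar{k}| \, dy.
\end{align*}
Let $g$ be a centered, rotation invariant Gaussian process with continuous paths and variance at most $3$, and let $a$ be an independent uniform sign. For a real sequence $(\xi_n)_{n \in \mathbb{Z}}$ with $\sum_{n \le 0} |\xi_n| < \infty$, define
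\begin{align} \label{eq:neuron}
  g_{n+1} & = g_n - a \xi_n K \ds(g_n), & g_{-\infty} & = g.
\end{align}
With the difference quotient $\ds[p,q] := \int_0^1 \ds(p + t(q-p)) \, dt$, let
\begin{align*}
  H_n(\xi)(x,y) & := K(x,y) \, \E\big[ \ds[g_n, g_{n+1}](x) \, \ds(g_n(y)) \big], &
  \lambda_n(\xi) & := \dualp{1, H_n(\xi) 1},
\end{align*}
and $\lambda := \lambda_n(0)$. We call $\xi$ an \emph{orbit} if
\begin{equation} \label{eq:orbit}
  \xi_{n+1} = (1 - \lr \lambda_n(\xi)) \, \xi_n, \qquad n \in \mathbb{Z}.
\end{equation}
If $g_n$ converges to some $g_\infty$, we define $H_\infty$ by \eqref{eq:ntk} with $g_\infty$ in place of $g$, and set $\lambda_\infty := \|H_\infty\| = \lim_n \lambda_n(\xi) > 0$.

\begin{theorem} \label{th:limit}
  Assume that $\mu := \lr \lambda - 1 > 1$ and that $\epsilon_K \lr^{12}$ is smaller than a suitable absolute constant. For every $\zeta \in \real$ there is a unique orbit $\xi^\zeta$ with $(-\mu)^{-n} \xi^\zeta_n \to \zeta$ as $n \to -\infty$. For all $\zeta$ outside of a countable set $\mathcal{E}$,
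  \begin{align*}
    \sum_{n \in \mathbb{Z}} |\xi^\zeta_n| & < \infty, &
    \lr \lambda_\infty & < 2, &
    \max_n |\xi^\zeta_n| & \ge c,
  \end{align*}
  with $c>0$ independent of $\zeta$.
\end{theorem}

The proof follows at the end of the section. We use the abbreviations
\begin{align*}
  S_n & := \sum_{k<n} \xi_k, &
  R_n & := -a S_n, &
  \Psi(h) & := \int \sigma(h), &
  \Psi_n^\pm & := \E[ \Psi(g_n) \,|\, a = \pm 1].
\end{align*}
Thus $R_n$ is the net upward push that a neuron has received. Every orbit satisfies
\begin{equation} \label{eq:feedback}
  \xi_n = \lr \, \E[a \Psi(g_n)] = \frac{\lr}{2} (\Psi_n^+ - \Psi_n^-),
\end{equation}
because both sides have the same increments and vanish at $-\infty$.

\subsection{Comparison with Gradient Flow}

Let $\Phi_t$, $t \in \real$, be the flow of $\dot{h} = K \ds(h)$ on $C(D)$. It is increasing in $t$, with speed at most $\bar{k} \le 3$. Its vector field preserves the pointwise order, and therefore so does $\Phi_t$ for $t \ge 0$.

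\begin{lemma} \label{lemma:comparison}
  Assume that $|S_k| \le T$ for all $k \le n$. Then
  \begin{align} \label{eq:comparison}
    \Phi_{T - R_n}(g_n) & = \Phi_T(g) - K d_n, & d_n & = \sum_{k<n} e_k,
  \end{align}
  with functions $e_k$ that do not depend on $n$ and satisfy
  \[
    e_k \ge e_k^0 := \int_0^{-a\xi_k} \big[ \ds(\Phi_t g_k) - \ds(g_k) \big] \, dt \ge 0.
  \]
  In particular,
  \begin{equation} \label{eq:two-sided}
    g - 6T - 3 \int d_n \le g_n \le g + 3T - \int d_n.
  \end{equation}
\end{lemma}

\begin{proof}
  The integrand of $e_k^0$ has the sign of $t$, so $e_k^0 \ge 0$ for both signs of $a \xi_k$. With $h := \Phi_{-a\xi_k}(g_k)$, we have $h - g_{k+1} = K e_k^0 \ge 0$. We apply the flow to both functions for the time $T - R_{k+1} \ge 0$ and obtain
  \begin{gather*}
    \Phi_{T-R_k}(g_k) - \Phi_{T-R_{k+1}}(g_{k+1}) = K e_k, \\
    e_k := e_k^0 + \int_0^{T-R_{k+1}} \big[ \ds(\Phi_t h) - \ds(\Phi_t g_{k+1}) \big] \, dt \ge e_k^0.
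  \end{gather*}
  Summation gives \eqref{eq:comparison}. The series converges in $L_1$ because $K \ge 1$. Finally, \eqref{eq:two-sided} follows from $0 \le T - R_n \le 2T$ and $1 \le K \le 3$.
\end{proof}

Define $\Theta(R) := 1+R$ for $R \ge 0$ and $\Theta(R) := 1/(1+|R|)$ for $R<0$, so that $\Theta(R) \Theta(-R) = 1$.

\begin{lemma} \label{lemma:output}
  Let $T \ge 2$, $84 \, T^6 \epsilon_K \le 1$ and $|S_k| \le T$ for all $k \le n$. Then $\Psi_n^\pm \le C_0 \Theta(\mp S_n)$, with an absolute constant $C_0 \ge 1$.
\end{lemma}

\begin{proof}
  Let $Z := \int e^{|g|} \ge 1$, so that $\E Z^2$ is bounded by an absolute constant. It suffices to show $\Psi(g_n) \lesssim Z^2 \Theta(R_n)$ with an absolute constant. As $\Theta(R_n) \ge 1/(1+T)$, any bound $\Psi(g_n) \lesssim Z^2/T$ is sufficient.

  If $Z > T^2$, then \eqref{eq:two-sided} gives $\Psi(g_n) \le Z + 3T \le 4Z^2/T^2$. If $\int d_n \ge 4T$, it gives $\Psi(g_n) \le Z e^{-T}$. We may therefore assume that neither holds.

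  For $0 \le t \le t_1 := T - R_n$, identity \eqref{eq:comparison} yields $\Phi_t g_n = g + K h_t$ with $\|h_t\|_{L_1} \le T + 4T + 2T$. Hence the increasing function $b(t) := \int (\Phi_t g_n - g)$ satisfies
  \begin{align*}
    \|\Phi_t g_n - g - b(t)\|_{L_1} & \le \epsilon' := 7 T \epsilon_K, & b(t_1) & \le \bar{k} T.
  \end{align*}
  Jensen's inequality gives
  \begin{align} \label{eq:jensen}
    \Psi(g_n) & \le \log\big(1 + Z e^{b(0)}\big) + \epsilon', &
    \dot{b} = \bar{k} \int \ds(\Phi_t g_n) & \ge \bar{k} \left[ \frac{1}{1 + Z e^{-b}} - \epsilon' \right].
  \end{align}
  If $e^{b(0)} \le T^{-2}$, the first inequality finishes the proof. Otherwise $Z e^{-b(t)} \le T^4$ for all $t$, and the second one implies $\frac{d}{dt} (b - Z e^{-b}) \ge \bar{k} (1 - 2 T^4 \epsilon')$. Integration over $[0,t_1]$ shows that $b_0 := b(0)$ satisfies
  \[
    b_0 - Z e^{-b_0} \le \bar{k} R_n + 84 \, T^6 \epsilon_K \le \bar{k} R_n + 1.
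  \]
  If $R_n \ge -1$, we conclude that $e^{b_0} \le Z$ or $b_0 \le 3 \max\{R_n, 0\} + 2$. If $R_n < -1$, we conclude that $|R_n| \le 1 - b_0 + Z e^{-b_0} \le 2 Z e^{-b_0}$, so that $Z e^{b_0} \le 2 Z^2/|R_n|$. In both cases the claim follows from \eqref{eq:jensen}.
\end{proof}

\subsection{Orbits Stay Bounded}

A step can be large only if the neurons of one sign have large output. The next lemma uses that the neurons of the other sign then have a proportionally small gradient.

\begin{lemma} \label{lemma:bounded}
  Let $\xi$ be an orbit and $\psi := 1/(3\lr)$. Under the assumptions of Theorem \ref{th:limit}, one of the following holds:
  \begin{enumerate}
    \item $\sum_n |\xi_n| < \infty$ and $\lr \lambda_\infty \le 1$.
    \item $\max\{\Psi_n^+, \Psi_n^-\} > \psi$ for all $n$, and $S_n$ is bounded.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By \eqref{eq:activation} we have $\lambda_n \le 3 \max\{\Psi_n^+, \Psi_n^-\}$. Suppose that this maximum is at most $\psi$ for some $n$ and, by symmetry, that $\xi_n \ge 0$. Then $\lr \lambda_n \le 1$, so $\xi_{n+1} \ge 0$, and \eqref{eq:feedback} gives $\Psi_{n+1}^- \le \Psi_{n+1}^+ \le \Psi_n^+ \le \psi$. By induction, this persists for all $k \ge n$. For $a=-1$ we then have $g_k \ge g_n + (S_k - S_n) \int \ds(g_n)$. Since $\Psi_k^- \le \psi$, the increasing sequence $S_k$ is bounded, and the first alternative holds.

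  Now suppose that the maximum always exceeds $\psi$. Set
  \begin{align*}
    R & := C_0/\psi, &
    C_1 & := C_0 (1+R) + \tfrac{3}{2} \lr C_0^2, &
    T & := R + \lr C_1.
  \end{align*}
  Since $\lr > 2/3$, we have $2 \le T \le C \lr^2$ with an absolute constant. Thus our assumption on $\epsilon_K$ allows us to use Lemma \ref{lemma:output}. We show by induction that $|S_n| \le T$ and $\Psi_n^\pm \le C_1$. This is true for all sufficiently negative $n$. Assume it is true up to $n$.

  If $S_n \ge R$, then $\Psi_n^+ < \psi < \Psi_n^-$ and hence $\xi_n < 0$. Likewise, $S_n \le -R$ implies $\xi_n > 0$. Together with $|\xi_n| \le \lr C_1$, this gives $|S_{n+1}| \le T$.

  If $\xi_n \ge 0$, then $\Psi_{n+1}^+ \le \Psi_n^+$. If $\xi_n < 0$, then $S_n > -R$ and $|\xi_n| \le \frac{\lr}{2} \Psi_n^-$. With \eqref{eq:activation} and Lemma \ref{lemma:output}, we obtain
  \[
    \Psi_{n+1}^+
    \le \Psi_n^+ + 3 |\xi_n| \Psi_n^+
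    \le C_0 (1+R) + \tfrac{3}{2} \lr C_0^2 \, \Theta(S_n) \Theta(-S_n)
    = C_1.
  \]
  The bound for $\Psi_{n+1}^-$ is symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{th:limit}}

\begin{proof}[Proof of Theorem \ref{th:limit}]
  \emph{Step 1: Existence and the set $\mathcal{E}$.}
  For complex $\xi$, as long as $\|\im g_n\|_\infty \le 1$, we have
  \begin{equation} \label{eq:imaginary}
    \|\im g_{n+1}\|_\infty \le (1 + C |\xi_n|) \|\im g_n\|_\infty + C |\im \xi_n|.
  \end{equation}
  Hence the $\lambda_n$ are holomorphic, uniformly bounded and uniformly Lipschitz in a complex neighborhood of each real $\ell_1$ ball. For $n \le 0$, an orbit with the required asymptotics is a solution of
  \[
    \xi_n = \zeta (-\mu)^n \prod_{k<n} \Big( 1 + \frac{\lr}{\mu} \big(\lambda_k(\xi) - \lambda\big) \Big).
  \]
  For small $r>0$ and complex $|\zeta| \le r$, the right hand side is a contraction of the ball $\sup_{n \le 0} \mu^{-n} |\xi_n| \le 2r$. Its fixed point is holomorphic in $\zeta$, satisfies $|\xi_0| \ge |\zeta|/2$, and is continued to $n>0$ by \eqref{eq:orbit}.

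  An index shift multiplies $\zeta$ by a power of $-\mu$. This gives existence and uniqueness for all real $\zeta$, and $\sup_n |\xi_n^\zeta| \ge r/(2\mu)$ for $\zeta \ne 0$. It also shows that each $\zeta \mapsto \xi_n^\zeta$ is real analytic and not identically zero. Therefore
  \[
    \mathcal{E} := \{ \zeta : \xi_n^\zeta = 0 \text{ for some } n\}
  \]
  is countable. Let $\zeta \notin \mathcal{E}$. It remains to treat the second alternative of Lemma \ref{lemma:bounded}, with $|S_n| \le T$ for all $n$.

  \emph{Step 2: Convergence.}
  If $\int d_n \to \infty$ almost surely, then $\Psi_n^\pm \to 0$ by \eqref{eq:two-sided} and dominated convergence, which is excluded. So there is a realization of $(g,a)$ for which $\int d_n$, and hence $\|g_n\|_\infty$, is bounded. For this realization,
  \[
    e_n^0 = \int_0^{-a\xi_n} \!\! \int_0^t \dds(\Phi_{t'} g_n) \, K \ds(\Phi_{t'} g_n) \, dt' \, dt \ge c \, \xi_n^2,
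  \]
  and thus $\sum_n \xi_n^2 < \infty$.

  From now on, all error terms are uniform in $x$ and in the realization. Taylor expansion of the flow gives
  \begin{equation} \label{eq:defect}
    g_{n+1} = \Phi_{-a\xi_n}(g_n) - \tfrac{1}{2} \xi_n^2 \, K \big[ \dds(g_n) K \ds(g_n) \big] + O(|\xi_n|^3).
  \end{equation}
  Hence $\Phi_{-R_n}(g_n)$ has increments $O(\xi_n^2)$ and converges uniformly to some $\tilde{g}$. By \eqref{eq:feedback}, we have $\E[a \Psi(\Phi_{-aS_n} \tilde{g})] \to 0$. This expression is a continuous and strictly decreasing function of $S_n$. Therefore $S_n$ converges to some $S_\infty$, and $g_n$ converges uniformly to some $g_\infty$. Since $0 \ne \xi_n \to 0$, equation \eqref{eq:orbit} forces $\lr \lambda_\infty \le 2$.

  \emph{Step 3: Strict stability.}
  Assume that $\lr \lambda_\infty = 2$ and set $X_n := S_\infty - S_n$ and $\Xi_n := \sum_{k \ge n} \xi_k^2$. As $\xi_{n+1}/\xi_n \to -1$, we have $\xi_n^2 = o(\Xi_n)$. Define
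  \begin{align*}
    p & := a \ds(g_\infty), &
    q & := \dds(g_\infty) K \ds(g_\infty), &
    (h,h') & := \E \dualp{h, K h'},
  \end{align*}
  so that $(p,p) = \lambda_\infty$. By \eqref{eq:defect}, the sequence $\Phi_{-aX_n}(g_n)$ has increments $-\frac{1}{2} \xi_n^2 (Kq + o(1))$. Its limit is $g_\infty$, so that
  \[
    g_n - g_\infty = K \big[ X_n p + \tfrac{1}{2} \Xi_n q \big] + o(\Xi_n) + O(X_n^2).
  \]
  We insert this in \eqref{eq:feedback} and use $\E[a \Psi(g_\infty)] = 0$ to obtain
  \[
    \xi_n/\lr = (p,p) X_n + \tfrac{1}{2} (p,q) \Xi_n + o(\Xi_n) + O(X_n^2).
  \]
  In particular $X_n = O(|\xi_n| + \Xi_n)$ and $X_n^2 = o(\Xi_n)$. Next, we expand the definition of $\lambda_n$ and eliminate $X_n$:
  \begin{align*}
    \lambda_n - \lambda_\infty
    & = (p,q) \big( 2 X_n - \tfrac{1}{2} \xi_n \big) + (q,q) \Xi_n + o(\Xi_n) \\
    & = \tfrac{1}{2} (p,q) \xi_n + c_* \Xi_n + o(\Xi_n),
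    \qquad c_* := (q,q) - \frac{(p,q)^2}{(p,p)}.
  \end{align*}
  The function $Kq$ is positive, whereas $Kp$ has the sign of $a$. So the Cauchy--Schwarz inequality is strict and $c_* > 0$. Now \eqref{eq:orbit} gives $\xi_n + \xi_{n+1} = o(\Xi_n)$ and
  \[
    \frac{\xi_{n+2}}{\xi_n}
    = (\lr \lambda_{n+1} - 1)(\lr \lambda_n - 1)
    = 1 + 2 \lr c_* \Xi_n + o(\Xi_n)
    > 1
  \]
  for all large $n$. This contradicts $\xi_n \to 0$. Thus $0 < \lr \lambda_\infty < 2$, and $\xi_n$ decays geometrically.
\end{proof}

\section{Proof of Main Results: Finite Width Kernels}
\label{sec:kernels}

\subsection{Setup}

Let $z := m^{-1/2} \varphi(f^{L-1})$, $\hat{\Sigma}(x,y) := 1 + z(x)^T z(y)$ and $\hat{K} := 1 + \eta(\hat{\Sigma} - 1)$. Denote by $g_{r,n}$ the function $f_r^L$ after $n$ steps. Given the lower layers, the $g_{r,0}$ are independent Gaussian processes with covariance $\hat{\Sigma}$. With $u_n := \lr m^{-1/2} \res^n$, gradient descent takes the exact form
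\begin{align}
  g_{r,n+1} & = g_{r,n} - a_r \hat{K} \big[ \ds(g_{r,n}) u_n \big], \label{eq:finite-neuron} \\
  u_{n+1} & = \big( I - \lr \hat{H}_n(u) \big) u_n, \label{eq:finite-residual}
\end{align}
where $\hat{H}_n$ is the first of the two kernels
\begin{align*}
  \hat{H}_n(u)(x,y) & := \hat{K}(x,y) \frac{1}{m} \sum_{r=1}^m \ds[g_{r,n}, g_{r,n+1}](x) \, \ds(g_{r,n}(y)), \\
  \hat{G}_n(u)(x,y) & := \frac{1}{m} \sum_{r=1}^m \ds(g_{r,n}(x)) \, g_{r,0}(y).
\end{align*}
The second one is used for coercivity.

In this section we ignore \eqref{eq:finite-residual}. A \emph{control} is any sequence $u = (u_0, \dots, u_N)$ in $L_2(D)$, with norm $\cnorm{u} := \sum_n \|u_n\|_0$. It defines the $g_{r,n}$ by \eqref{eq:finite-neuron}, and thereby both kernels, which depend only on $u_0, \dots, u_n$. If $u$ is real and $u_n = 0$, then $\hat{H}_n(u)$ is the empirical NTK of the current weights and thus positive semi-definite. We always split
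\begin{align*}
  u & = \xi + v, & \xi_n & := \int u_n,
\end{align*}
and call $u$ \emph{scalar} if $v=0$.

Let $\good$ be the event that the initial Gaussian weights satisfy
\begin{align*}
  \big\| [W^{\ell-1}, b^{\ell-1}] \big\| & \le C \sqrt{m}, &
  \|f_r^\ell\|_\infty + \|\nabla f_r^\ell\|_\infty & \le \log m
\end{align*}
for all $r \le m$ and $1 \le \ell \le L$, with the spectral norm and a large constant $C$. We write $\bE$ for the expectation over the Gaussian weights, conditioned on $\good$, with the signs $a_r$ and the control held fixed. Finally, $\bar{H}_n(u) := \bE \hat{H}_n(u)$ and $\bar{G}_n(u) := \bE \hat{G}_n(u)$.

\subsection{Forward Process}

\begin{lemma} \label{lemma:forward}
  \begin{enumerate}
    \item The kernel $K$ and the process $g$ from \eqref{eq:ntk} satisfy the standing assumptions of Section \ref{sec:limit}, with $\epsilon_K \le \eta \, 0.7^{L-1} d^{-1/2}$.
    \item The eigenvalue of $\Sigma$ in degree $k$ is bounded above and below by positive multiples of $(1+k)^{-2\beta}$, where $\beta = (d+4)/2$.
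    \item For large $m$, we have $\Pr[\good] \ge 1 - m^{-2}$ and $\bE |\hat{\Sigma}(x,y) - \Sigma(x,y)|^2 \lesssim 1/m$, uniformly in $x$ and $y$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  1. Let $X,Y$ be centered and jointly Gaussian, with common variance $q \ge 1$. Then $\E \varphi(X)^2 \le (q+1)/2$, which gives $\Sigma^\ell \le 3$ by induction. The derivative of $\E[\varphi(X) \varphi(Y)]$ with respect to the covariance is $\E[\dot{\varphi}(X) \dot{\varphi}(Y)]$. It is non-negative and at most
  \[
    \E \dot{\varphi}(X)^2 \le \frac{1}{2} + \frac{1}{2\sqrt{2\pi}} < 0.7.
  \]
  At covariance zero, $\E[\varphi(X) \varphi(Y)] \ge 0$. By induction, $\Sigma \ge 1$ and $\Sigma$ is a $0.7^{L-1}$-Lipschitz function of $x^T y$. This implies continuity of the paths. It also implies the bound for $\epsilon_K$, since $x^T y$ has variance $1/d$.

  2. The main theorem of Holzm\"uller and Sch\"olpple \cite{HolzmuellerSchoelpple2026} states, for ELU activations, random biases and $L \ge 2$, that the reproducing kernel Hilbert space of $\Sigma^L$ on $\mathbb{S}^{d-1}$ is $H^{(d+4)/2}$, with equivalent norm. This is the claimed eigenvalue bound.

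  3. The spectral norm bounds fail with exponentially small probability \cite[Theorem 4.4.5]{Vershynin2018}. Given lower layers that satisfy them, $f_r^\ell(x)$ and $\nabla f_r^\ell(x)$ are centered Gaussians of bounded variance. Their Lipschitz constants in $x$ are polynomial in $m$, so a union bound over a net of polynomial size gives the first claim. Under the same conditioning, the empirical covariance of the next layer is an average of $m$ independent terms of bounded variance. Its mean is a locally Lipschitz function of the previous covariance matrix, because $\dot{\varphi}$ and $\ddot{\varphi}$ are bounded. Induction over the layers gives the second claim.
\end{proof}

\subsection{Perturbations}

In the next lemma, the $u_n$ may be complex measures, with total variation $|u_n|$.

\begin{lemma} \label{lemma:perturbation}
  For every $B>0$ there is a $\rho>0$ such that the following holds on $\good$, for all $n \le N$ and all controls with $\sum_k |u_k| < B+1$ and $\sum_k |\im u_k| < \rho$. The values of the kernels $\hat{H}_n(u)$, $\hat{G}_n(u)$ and of their gradients in $x$ are
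  \begin{enumerate}
    \item holomorphic in $u$ and bounded by a constant $C_B$,
    \item Lipschitz in the Gaussian weights on $\good$, with constant $C_B m^{-1/2} \log m$ for the Euclidean norm.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\rms{h} := \sup_x (m^{-1} \sum_r |h_r(x)|^2)^{1/2}$. The spectral norm bounds give $\rms{f^\ell} + \rms{\nabla f^\ell} \lesssim 1$, and hence $|\hat{K}| + |\nabla_x \hat{K}| \lesssim 1$. As in \eqref{eq:imaginary}, we have $|\im g_{r,n}| \le 1$ if $\rho$ is small. Then $g_{r,n} - g_{r,0}$ is bounded in $C^1(D)$, and the first claim follows with the Cauchy--Schwarz inequality.

  Let $\Delta$ denote the difference between two sets of weights in $\good$ at Euclidean distance $t\sqrt{m}$. Induction over the layers gives $\rms{\Delta f^\ell} \lesssim t$ and $\rms{\Delta \nabla f^\ell} \lesssim t \log m$. The logarithm comes from the term $\Delta \dot{\varphi}(f_r^\ell) \, \nabla f_r^\ell$. Consequently, $|\Delta \hat{K}| \lesssim t$ and $|\Delta \nabla_x \hat{K}| \lesssim t \log m$. By \eqref{eq:finite-neuron} and Minkowski's inequality,
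  \begin{align*}
    \rms{\Delta g_{\cdot,n+1}} & \le \rms{\Delta g_{\cdot,n}} + C |u_n| \big( \rms{\Delta g_{\cdot,n}} + t \big), \\
    \rms{\Delta \nabla g_{\cdot,n+1}} & \le \rms{\Delta \nabla g_{\cdot,n}} + C |u_n| \big( \rms{\Delta g_{\cdot,n}} + t \log m \big).
  \end{align*}
  By Gr\"onwall's inequality, these quantities are $O(t)$ and $O(t \log m)$. The second claim follows from the product rule, the Cauchy--Schwarz inequality and $|\nabla g_{r,n}| \lesssim \log m$.
\end{proof}

By Cauchy's estimates, each $X \in \{\hat{H}_n, \hat{G}_n, \bar{H}_n, \bar{G}_n\}$ is Lipschitz on the real controls with $\cnorm{u} \le B$. For every fixed $q$, it has a Taylor expansion
\begin{equation} \label{eq:taylor}
  X(\xi + v) = \sum_{j<q} X^{(j)}(\xi)[v, \dots, v] + O(\cnorm{v}^q),
\end{equation}
whose multilinear coefficients $X^{(j)}(\xi)$ are bounded and Lipschitz in $\xi$. All of this holds in the norm $\|\cdot\|_{1,0}$, uniformly in $m$ and $n$.

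\subsection{Concentration}

The control generated by gradient descent depends on the weights. We therefore need concentration uniformly in the control.

\begin{lemma} \label{lemma:concentration}
  Fix $B \ge 2$. With probability tending to one,
  \[
    \|\hat{H}_n(u) - \bar{H}_n(u)\|_{1,0} + \|\hat{G}_n(u) - \bar{G}_n(u)\|_{1,0} \le m^{-\frac{1}{2} + \frac{1}{B}}
  \]
  for all $n \le N$ and all real controls with $\cnorm{u} \le B$ and $\cnorm{v} \le m^{-1/B}$.
\end{lemma}

\begin{proof}
  We condition on the signs and on $\good$. Let $X \in \{\hat{H}_n, \hat{G}_n\}$ and use \eqref{eq:taylor} with $q = \lceil B \rceil$, so that the remainder is $O(1/m)$. The control enters \eqref{eq:finite-neuron} only through integrals. Differentiating this recursion, we see by induction on $n$ that $X^{(j)}(\xi)[v, \dots, v]$ has the kernel
  \[
    \sum_{k_1, \dots, k_j \le n} \int h_{k_1 \dots k_j}(x, y, y_1, \dots, y_j) \, v_{k_1}(y_1) \cdots v_{k_j}(y_j) \, dy_1 \cdots dy_j.
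  \]
  Here $h_{k_1 \dots k_j}$ is the value of $X^{(j)}(\xi)$ on the Dirac masses at the points $y_i$ and times $k_i$.

  By Lemma \ref{lemma:perturbation} and Cauchy's estimates, each value of $h$ and of $\nabla_x h$ is Lipschitz on $\good$, with constant $\Lambda \lesssim m^{-1/2} \log m$. We extend it to all weights with the same constant. Gaussian concentration \cite[Theorem 5.2.2]{Vershynin2018} and $\Pr[\good] \ge 1/2$ give
  \[
    \bE |h - \bE h|^p \le (C \sqrt{p} \Lambda)^p, \qquad p \ge 2,
  \]
  and likewise for $\nabla_x h$. By Jensen's inequality, the same moment bounds hold for the $L_2$ norms with respect to $(x,y,y_1, \dots, y_j)$. With $p = \log^4 m$, Markov's inequality shows that these norms are $O(m^{-1/2} \log^3 m)$, except with probability $\exp(-\log^4 m)$.

  We take a union bound over all $n$, $j$, $k_1, \dots, k_j$ and a $1/m$-net of the scalar controls with $\cnorm{\xi} \le B$. There are $\exp(O(\log^3 m))$ cases. The Lipschitz dependence on $\xi$ and the Cauchy--Schwarz inequality conclude the proof.
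\end{proof}

\subsection{Symmetry and Infinite Width Limit}

\begin{lemma} \label{lemma:symmetry}
  Let $\xi$ be a real scalar control with $\cnorm{\xi} \le B$.
  \begin{enumerate}
    \item The kernel $\bar{H}_n(\xi)$ is zonal, with eigenvalue $O(1/(1+k))$ in degree $k$.
    \item Let $v^1, \dots, v^j$ be controls with values in the harmonics of degrees $k_1, \dots, k_j$, and let $w$ be a harmonic of degree $k_{j+1}$. Then $\bar{H}_n^{(j)}(\xi)[v^1, \dots, v^j] w$ is a polynomial of degree at most $k_1 + \dots + k_{j+1}$.
    \item Let $m \to \infty$ and $m^{-1} \sum_r a_r \to 0$. Let $j$ be fixed, and let $\xi$ and the integer $n_*$ depend on $m$. If $(\xi_{n_*+i})_{i \le j}$, extended by zero, converges in $\ell_1$ to $\xi^*$, then $\|\bar{H}_{n_*+j}(\xi) - H_j(\xi^*)\| \to 0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For orthogonal $O$, the substitution $W^0 \mapsto W^0 O$ preserves $\good$ and the Gaussian measure. Hence
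  \[
    \bar{H}_n(u \circ O)(w \circ O) = (\bar{H}_n(u) w) \circ O.
  \]
  Together with $\|\bar{H}_n(\xi)\|_{1,0} \lesssim 1$, this gives the first claim.

  The Taylor coefficients inherit this symmetry. For fixed degrees, the functions in the second claim therefore span a finite dimensional $O(d)$-invariant space, which is a sum of full spaces of harmonics. By multilinearity, the rotations of the $(x_1,x_2)$-plane act on it with frequencies at most $\sum_i k_i$. The harmonic $\operatorname{Re}(x_1 + \mathrm{i} x_2)^k$ has frequency $k$, so no larger degree occurs.

  For the third claim, the Lipschitz dependence on $\xi$ reduces the problem to a fixed, finitely supported $\xi^*$. On $\good$, the feature maps $z$ are uniformly bounded and Lipschitz. With Lemma \ref{lemma:forward}, it follows that $\hat{\Sigma} \to \Sigma$ uniformly, in probability. By Kolmogorov's tightness criterion, the conditional laws of $g_{r,0}$ then converge weakly in $C(D)$ to the law of $g$. Each summand of $\hat{H}_n$ is a bounded continuous function of $g_{r,0}$ and $\hat{K}$, and the conditioning on $\good$ changes its mean by $o(1)$.
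\end{proof}

\section{Proof of Main Results: Training Dynamics}
\label{sec:dynamics}

\subsection{Setup}

From now on, $u_n = \lr m^{-1/2} \res^n$ is generated by gradient descent, under the assumptions of Theorem \ref{th:main}. Up to Section \ref{sec:proof}, the argument is deterministic. We fix a sequence of widths $m \to \infty$ and initializations such that:
\begin{enumerate}
  \item[(A1)] The weights are in $\good$, $m^{-1} \sum_r a_r \to 0$, $\|\hat{\Sigma} - \Sigma\| \lessapprox m^{-1/2}$, and the conclusion of Lemma \ref{lemma:concentration} holds with some $B = B_m \to \infty$.
  \item[(A2)] $\|\res^0\|_s \lesssim 1$.
\end{enumerate}
We set $\delta := m^{-1/2 + 1/B_m} \lessapprox m^{-1/2}$.

Let $\lr > 2/\lambda$ and $\mu := \lr \lambda - 1$. By Lemma \ref{lemma:forward}, Theorem \ref{th:limit} applies if $c_0$ is small enough. The operator $\bar{H} := \bar{H}_0(0)$ is deterministic and converges to $H$. Define
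\begin{align*}
  \mu_m & := \lr \|\bar{H}\| - 1 \to \mu, &
  n_* & := \left\lfloor \frac{\log \sqrt{m}}{\log \mu_m} \right\rfloor, &
  \zeta_m & := (-\mu_m)^{n_*} \xi_0.
\end{align*}
Our last assumption is:
\begin{enumerate}
  \item[(A3)] $\zeta_m \to \zeta \notin \mathcal{E}$.
\end{enumerate}
Constants may depend on the chosen sequence, and $H_\infty$ refers to the orbit $\xi^\zeta$. We repeatedly use that for fixed $0<\vartheta<1$
\begin{equation} \label{eq:product}
  \prod_{i \in \mathbb{Z}} \big( 1 + C N \vartheta^{|i|} \big) = \exp\big(O(\log^2 N)\big) \lessapprox 1.
\end{equation}

\subsection{The Catapult}

For large $\lr$, non-constant modes may be unstable as well. They grow more slowly than the constant mode, and the catapult is over before they become large.

\begin{lemma} \label{lemma:catapult}
  There are $0 < \alpha < 1/4$ and $0<\vartheta<1$ such that, for large $m$ and all $n \le N$,
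  \begin{align*}
    \|v_n\|_0 & \le m^{-\alpha}, &
    \|u_n\|_0 & \lesssim \vartheta^{|n-n_*|} + m^{-\alpha}.
  \end{align*}
  Moreover, $\xi_{n_*+j} \to \xi_j^\zeta$ for each $j$, and $\bar{H}_n(\xi) \to H_\infty$ uniformly for $N/2 \le n \le N$.
\end{lemma}

\begin{proof}
  Let $V_n := \max_{k \le n} \|v_k\|_0$. As long as $\sum_{k \le n} \|u_k\|_0$ is bounded, \eqref{eq:finite-residual}, the Lipschitz bound for $\hat{H}_n$ and concentration for scalar controls give
  \begin{equation} \label{eq:step}
    u_{n+1} = \big(I - \lr \bar{H}_n(\xi)\big) u_n + O\big( (N V_n + \delta) \|u_n\|_0 \big).
  \end{equation}

  \emph{Step 1: Growth.}
  For all real controls $\|\hat{H}_n(u)\| \lesssim 1$, and therefore
  \[
    \|\hat{H}_n(u) - \bar{H}\| \le \delta + C \sum_{k \le n} \|u_k\|_0.
  \]
  The numbers $y_n := \mu_m^{n_*-n} \|u_n\|_0$ satisfy $y_0 \lesssim 1$. Since $\|I - \lr \bar{H}\| = \mu_m$,
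  \[
    y_{n+1} \le \Big( 1 + C \delta + C \sum_{k \le n} \mu_m^{k-n_*} y_k \Big) y_n.
  \]
  By induction, $y_n \le 2 y_0$ for $n \le n_* - j_0$, with a large constant $j_0$. Afterwards we use $\|u_{n+1}\|_0 \lesssim \|u_n\|_0$. Hence for every fixed $j$,
  \begin{equation} \label{eq:growth}
    \|u_n\|_0 \le C_j \mu_m^{n-n_*}, \qquad n \le n_* + j.
  \end{equation}
  Integrating \eqref{eq:finite-residual} over the sphere, we see that $(-\mu_m)^{n_*-n} \xi_n$ has increments $O(\delta + \mu_m^{n-n_*})$. Thus
  \begin{equation} \label{eq:seed}
    (-\mu_m)^{n_*-n} \xi_n = \zeta_m + O(\mu_m^{n-n_*}) + o(1), \qquad n \le n_*.
  \end{equation}

  \emph{Step 2: Non-constant modes.}
  The kernel $\bar{H}$ is bounded below by some $c>0$. Subtracting $c$ leaves a non-negative zonal kernel, so the eigenvalues of $\bar{H}$ in positive degrees lie in $[0, \|\bar{H}\| - c]$. On these degrees, $I - \lr \bar{H}$ therefore has norm at most some fixed $\nu \in (1,\mu)$. By \eqref{eq:step} and \eqref{eq:growth},
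  \[
    V_{n+1} \le \big( \nu + C_j N \mu_m^{n-n_*} \big) V_n + C_j \delta, \qquad n \le n_* + j.
  \]
  With \eqref{eq:product}, we obtain $V_{n_*+j} \lessapprox \nu^{n_*} m^{-1/2}$. Setting $\alpha := \frac{1}{5} (1 - \log \nu / \log \mu)$, this gives $V_{n_*+j} \le m^{-2\alpha}$ for large $m$.

  By \eqref{eq:step}, \eqref{eq:growth} and Lemma \ref{lemma:symmetry}, every subsequential pointwise limit of $(\xi_{n_*+i})_i$ is an orbit. By \eqref{eq:seed} and the uniqueness in Theorem \ref{th:limit}, it is $\xi^\zeta$.

  \emph{Step 3: Decay.}
  Choose $\vartheta<1$ larger than $|1 - \lr \lambda_\infty|$ and $1/\mu$. Let $n_1 := n_* + j$ with a large fixed $j$. We show by induction that for $n_1 \le n \le N$
  \begin{align} \label{eq:decay}
    V_n & \le m^{-\alpha}, &
    |\xi_n| & \le \vartheta^{n-n_1} |\xi_{n_1}| + m^{-\alpha}.
  \end{align}
  Assume this up to $n$. Then $\sum_{k \le n} \|u_k\|_0$ is bounded independently of $j$, for large $m$. Comparing with the control truncated at $n_1$ and using Lemma \ref{lemma:symmetry}, we find
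  \begin{equation} \label{eq:near-limit}
    \|\bar{H}_n(\xi) - H_\infty\| \le C \sum_{i \ge j} |\xi_i^\zeta| + o(1),
  \end{equation}
  with $C$ independent of $j$. For large $j$, \eqref{eq:step} thus yields $|\xi_{n+1}| \le \vartheta |\xi_n| + (1-\vartheta) m^{-\alpha}$. This is the second part of \eqref{eq:decay}.

  Replacing $\xi_n$ by zero changes $\bar{H}_n(\xi)$ by $O(|\xi_n|)$. The result is positive semi-definite, and by \eqref{eq:near-limit} its norm is below $2/\lr$. Hence $\|I - \lr \bar{H}_n(\xi)\| \le 1 + C |\xi_n|$ and
  \[
    V_{n+1} \le (1 + C N \|u_n\|_0) V_n + C \delta.
  \]
  By \eqref{eq:product}, $V_{n+1} \lessapprox m^{-2\alpha}$, which closes the induction. The last claim of the lemma follows from \eqref{eq:near-limit}, since $j$ can be arbitrarily large and $n_* = o(N)$.
\end{proof}

\subsection{Smoothness of the Residual}

\begin{lemma} \label{lemma:injective}
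  The eigenvalue of $H_\infty$ in each degree lies in $(0, 2/\lr)$.
\end{lemma}

\begin{proof}
  The upper bound is part of Theorem \ref{th:limit}. Let $Y$ be a harmonic with positive part $Y_+ \ne 0$. Since $K-1$ is positive semi-definite, $\dualp{Y, H_\infty Y} \ge \E \dualp{Y, \ds(g_\infty)}^2$. By Lemma \ref{lemma:forward}, we have $g = tY + g'$, with a non-degenerate Gaussian $t$ that is independent of $g'$. Moreover, $\|g_\infty - g\|_\infty \le 3 \sum_n |\xi_n^\zeta|$. For fixed $g'$ and $t \to \infty$, we obtain $\dualp{Y, \ds(g_\infty)} \to \int Y_+ > 0$. So the expectation is positive.
\end{proof}

The next lemma shows that the residual returns from size $\sqrt{m}$ to essentially its initial size, even in the smoothness norm.

\begin{lemma} \label{lemma:smoothness}
  We have $\|\res^N\|_s \lessapprox 1$.
\end{lemma}

\begin{proof}
  By Lemma \ref{lemma:catapult}, $\cnorm{u} \lesssim 1$ and $\cnorm{v} \lesssim N m^{-\alpha}$. With $E_n := \bar{H}_n(u) - \bar{H}_n(\xi)$, concentration gives
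  \begin{align} \label{eq:fine-step}
    u_{n+1} & = \big(I - \lr \bar{H}_n(\xi)\big) u_n - \lr E_n u_n + r_n, &
    \|r_n\|_1 & \lesssim \delta.
  \end{align}
  Up to $O(|\xi_n|)$, the operator $\bar{H}_n(\xi)$ is positive semi-definite, and its eigenvalues are $O(1/(1+k))$. So there is a fixed $k_0 \ge 1$ such that $I - \lr \bar{H}_n(\xi)$ has norm at most $1 + C|\xi_n|$ on the degrees $k \ge k_0$. The numbers
  \[
    \omega_k := \max\big\{ m^{-\alpha k/k_0}, m^{-1/2} \big\}
  \]
  are non-increasing in $k$ and satisfy $\omega_i \omega_k \le \omega_{i+k}$.

  \emph{Step 1: High degrees.}
  We claim that for each fixed $k$
  \begin{equation} \label{eq:graded}
    \max_{n \le N} \|Q_k u_n\|_0 \lessapprox \omega_k.
  \end{equation}
  For $k \le k_0$, this follows from Lemma \ref{lemma:catapult}. Let $k>k_0$, assume the claim for all smaller indices, and set $Y_n := \max_{l \le n} \|Q_k u_l\|_0$.

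  We expand $E_n u_n$ by \eqref{eq:taylor}, to a fixed order for which the remainder is $O(m^{-1/2})$. In each term $\bar{H}_n^{(j)}(\xi)[v, \dots, v] u_n$, $j \ge 1$, we split all arguments by $I = P_0 + \dots + P_{k-1} + Q_k$. Consider a resulting term that contains no $Q_k$. If its degrees add up to less than $k$, it is annihilated by $Q_k$, by Lemma \ref{lemma:symmetry}. Otherwise it is $\lessapprox \omega_k$, by the induction hypothesis. The terms that contain a $Q_k$ are bounded by $C N Y_n \|u_n\|_0$ or by $C \cnorm{v} Y_n$. In total,
  \begin{equation} \label{eq:leak}
    \|Q_k E_n u_n\|_1 \le C N \big( \|u_n\|_0 + m^{-\alpha} \big) Y_n + m^{o(1)} \omega_k.
  \end{equation}
  Since $\bar{H}_n(\xi)$ commutes with $Q_k$, equation \eqref{eq:fine-step} gives
  \[
    Y_{n+1} \le \big( 1 + C N \vartheta^{|n-n_*|} + C N m^{-\alpha} \big) Y_n + m^{o(1)} \omega_k.
  \]
  With $Y_0 \lesssim m^{-1/2}$ and \eqref{eq:product}, this proves \eqref{eq:graded}.

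  Now fix $k > k_0/(2\alpha)$, so that $\omega_k = m^{-1/2}$. From \eqref{eq:fine-step}--\eqref{eq:leak} and $\|\bar{H}_n(\xi)\|_{1,0} \lesssim 1$, we obtain $\|Q_k(u_{n+1} - u_n)\|_1 \lessapprox m^{-1/2}$. Summation over $n<N$ and (A2) give $\|Q_k u_N\|_s \lessapprox m^{-1/2}$.

  \emph{Step 2: Low degrees.}
  By Lemma \ref{lemma:injective}, $I - \lr H_\infty$ is a strict contraction on the finitely many degrees below $k$. For $n \ge N/2$ we have $\bar{H}_n(\xi) = H_\infty + o(1)$ and $E_n = o(1)$. Hence, with a fixed $\vartheta' < 1$,
  \[
    \|(I-Q_k) u_{n+1}\|_0 \le \vartheta' \|(I-Q_k) u_n\|_0 + m^{-1/2+o(1)}.
  \]
  Since $N/\log m \to \infty$, we conclude that $\|(I-Q_k) u_N\|_s \lessapprox m^{-1/2}$. Multiplication by $\sqrt{m}/\lr$ shows the lemma.
\end{proof}

\subsection{Coercivity}

Let $J := J_N$. By Lemma \ref{lemma:catapult} and concentration, $J J^* \to H_\infty$. This convergence is too weak to transfer coercivity, so we prove it directly.

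\begin{lemma} \label{lemma:coercive}
  Fix $0<\varepsilon<1/2$. For large $m$, all $m^{-1/2+\varepsilon} \le \tau \le 1$ and all $w \in L_2(D)$,
  \begin{align*}
    \|w\|_{-s} & \lesssim \tau^{\frac{s}{2\beta} - \frac{1}{2}} A_\tau(w), &
    A_\tau(w)^2 & := |J^* w|^2 + \tau \|w\|_0^2.
  \end{align*}
\end{lemma}

\begin{proof}
  \emph{Step 1: Integration by parts.}
  Hold the control $u$ fixed. The derivative of $g_{r,n}$ with respect to $g_{r,0}$ in a direction $\phi$ is $\phi + T_{r,n} \phi$, where $T_{r,0} = 0$ and
  \[
    T_{r,n+1} \phi = T_{r,n} \phi - a_r \hat{K} \big[ \dds(g_{r,n}) u_n (\phi + T_{r,n} \phi) \big].
  \]
  If the lower layers satisfy the bounds in $\good$, Gr\"onwall's inequality and $\cnorm{u} \lesssim 1$ give $\|T_{r,N} \phi\|_{C^1} \lesssim \|\phi\|_0$. Conditioned on the lower layers, Gaussian integration by parts yields
  \[
    \E\big[ \ds(g_{r,N}) \dualp{g_{r,0}, \psi} \big]
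    = \E\big[ \dds(g_{r,N}) \, (I + T_{r,N}) \hat{\Sigma} \psi \big].
  \]
  We average over $r$ and over the lower layers that satisfy the bounds in $\good$. By Lemma \ref{lemma:forward}, replacing $\hat{\Sigma}$ by $\Sigma$ and conditioning on all of $\good$ each cause an error $O(m^{-1/2})$. With concentration, we arrive at
  \begin{equation} \label{eq:stein}
    \|\hat{G}_N(u) - (p + T) \Sigma\| \lessapprox m^{-1/2}.
  \end{equation}
  Here $T$ is the average of $\dds(g_{r,N}) T_{r,N}$ and satisfies $\|T\|_{1,0} \lesssim 1$. The multiplier $p$ is the average of $\dds(g_{r,N})$. It is bounded in $C^1(D)$, and $p \gtrsim 1$, because $g_{r,0}(x)$ has bounded variance and $|g_{r,N} - g_{r,0}| \lesssim 1$.

  \emph{Step 2: Estimate up to a compact term.}
  For $\|\chi\|_s \le 1$, set $\phi := \chi/p$ and $\psi := (\Sigma + \tau)^{-1} \phi$. Then $\|\phi\|_s \lesssim 1$. By Lemma \ref{lemma:forward}, the eigenvalues of $\Sigma + \tau$ are at least $c (1+k)^{-2s} \tau^{1-s/\beta}$. Using also $\|\hat{\Sigma} - \Sigma\| \le \tau$, we obtain
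  \[
    \langle \psi, \hat{\Sigma} \psi \rangle + \tau \|\psi\|_0^2
    \le 2 \dualp{\phi, (\Sigma+\tau)^{-1} \phi}
    \lesssim \tau^{\frac{s}{\beta} - 1}.
  \]
  The bias components of $J^* w$ are $m^{-1/2} a_r \dualp{w, \ds(g_{r,N})}$. Hence the Cauchy--Schwarz inequality and the spectral norm bound for the last hidden layer give
  \[
    |\langle w, \hat{G}_N(u) \psi \rangle|
    \le |J^* w| \Big( \frac{1}{m} \sum_r \dualp{g_{r,0}, \psi}^2 \Big)^{1/2}
    \lesssim |J^* w| \, \langle \psi, \hat{\Sigma} \psi \rangle^{1/2}.
  \]
  By \eqref{eq:stein}, we have $\chi = \hat{G}_N(u) \psi - T \phi + O(\tau \|\psi\|_0)$ in $L_2$. Testing with $w$ and taking the supremum over $\chi$ yields
  \begin{equation} \label{eq:fredholm}
    \|w\|_{-s} \lesssim \tau^{\frac{s}{2\beta} - \frac{1}{2}} A_\tau(w) + \|w\|_{-1}.
  \end{equation}

  \emph{Step 3: Removal of the compact term.}
  We have $\|w\|_{-1} \le (1+k)^{s-1} \|w\|_{-s} + \|(I-Q_k) w\|_0$. For a large fixed $k$, the first summand is absorbed by the left hand side of \eqref{eq:fredholm}. Let $Y$ be a harmonic of degree less than $k$. By Lemma \ref{lemma:injective}, $H_\infty Y = \lambda_Y Y$ with $\lambda_Y > 0$. The functions $J J^* Y$ are bounded in $H^1$ and converge to $\lambda_Y Y$ in $L_2$, hence also in $H^s$. Therefore
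  \[
    \lambda_Y |\dualp{w, Y}| \le C |J^* w| + o(1) \|w\|_{-s}.
  \]
  We sum over a basis of these harmonics and absorb the last term. Since $\tau^{s/(2\beta) - 1/2} \ge 1$, the lemma follows.
\end{proof}

\subsection{Error Reduction after the Catapult}

\begin{lemma} \label{lemma:reduction}
  For every fixed $\varepsilon>0$ and large $m$, the bound \eqref{eq:rate} holds for all $N \le n \le m$.
\end{lemma}

\begin{proof}
  We may assume $\varepsilon < 1/2$. Let $M := 1 + \|\res^N\|_s \lessapprox 1$ and $t_1 := \lfloor m^{1/2-\varepsilon} \rfloor$. Since $\dds$ and $z$ are bounded, the second derivative of $\theta \mapsto f_\theta \in L_2(D)$ is $O(m^{-1/2})$ everywhere. Moreover $\lr \|J\|^2 \to \lr \lambda_\infty < 2$. Hence there are $c_1, c_2>0$ with $\lr \|J_n\|^2 \le 2-c_1$ whenever $\theta^n$ is in the ball of radius $c_2 \sqrt{m}$ around $\theta^N$. If in addition $\|\res^n\|_0 \le M$, Taylor expansion gives
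  \[
    \|\res^{n+1}\|_0^2 \le \|\res^n\|_0^2 - \Big( \frac{c_1}{\lr} - \frac{CM}{\sqrt{m}} \Big) |\theta^{n+1} - \theta^n|^2.
  \]
  So as long as the iterates stay in the ball, the loss does not increase and
  \begin{equation} \label{eq:distance}
    |\theta^{n+t} - \theta^n| \lesssim \sqrt{t} \, \|\res^n\|_0.
  \end{equation}
  In particular, they stay in the ball up to step $N + t_1$.

  Fix $1 \le t \le t_1$ and set $\tau := 1/t$, $w := (JJ^* + \tau)^{-1} \res^N$ and $\theta^* := \theta^N - J^* w$. Then $A_\tau(w)^2 = \dualp{w, \res^N} \le M \|w\|_{-s}$. Lemma \ref{lemma:coercive} gives $A_\tau(w) \le e \sqrt{t}$, where $e := C M t^{-s/(2\beta)}$. Therefore
  \begin{align*}
    |\theta^* - \theta^N| & \le e \sqrt{t}, &
    \|\res^N + J (\theta^* - \theta^N)\|_0 = \tau \|w\|_0 & \le e.
  \end{align*}
  Let $C_2 := 1 + 8\lr/c_1$ and suppose that $|\theta^n - \theta^*|^2 \le C_2 e^2 t$. The quadratic Taylor remainders between $\theta^*$ and either $\theta^N$ or $\theta^n$ are $O(e^2 t/\sqrt{m}) = o(e)$. Thus $\|J_n(\theta^n - \theta^*) - \res^n\|_0 \le 2e$, and
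  \begin{align*}
    |\theta^{n+1} - \theta^*|^2
    & \le |\theta^n - \theta^*|^2 - c_1 \lr \|\res^n\|_0^2 + 4 \lr e \|\res^n\|_0 \\
    & \le |\theta^n - \theta^*|^2 - \frac{c_1 \lr}{2} \|\res^n\|_0^2 + \frac{8\lr}{c_1} e^2.
  \end{align*}
  By induction, the supposed bound holds for all $N \le n \le N+t$. We sum over these steps and use the monotonicity of the loss to obtain
  \[
    \|\res^{N+t}\|_0 \lesssim M t^{-\frac{s}{2\beta}}, \qquad 1 \le t \le t_1.
  \]
  In particular $\|\res^{N+t_1}\|_0 \to 0$. By \eqref{eq:distance}, the iterates then stay in the ball for $m$ further steps, during which the loss does not increase. As $2\beta = d+4$ and $M, N \lessapprox 1$, this proves \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Main Result}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
  By a diagonal argument, there is a sequence $B_m \to \infty$ for which the conclusion of Lemma \ref{lemma:concentration} holds with probability tending to one. For $R>0$, let $\mathcal{A}_m$ be the intersection of this event with $\good$ and the events
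  \begin{align*}
    \Big| \frac{1}{m} \sum_r a_r \Big| & \le m^{-1/4}, &
    \|\hat{\Sigma} - \Sigma\| & \le m^{-1/2} \log m, &
    \|\res^0\|_s & \le R.
  \end{align*}
  On $\good$, the mean of $\|f_{\theta^0}\|_1^2$ over the signs is bounded. With Lemma \ref{lemma:forward}, this gives $\liminf_m \Pr[\mathcal{A}_m] \ge 1 - C/R^2$. Every sequence of initializations in $\mathcal{A}_m$ satisfies (A1) and (A2).

  First, let $\lr < 2/\lambda$. Then the proofs of Lemmas \ref{lemma:injective}, \ref{lemma:coercive} and \ref{lemma:reduction} apply directly at step $0$ instead of step $N$, with the zero control and $H_\infty = H$. Hence \eqref{eq:rate} holds on $\mathcal{A}_m$ for all large $m$, and we let $R \to \infty$.

  Now let $\lr > 2/\lambda$. Along every sequence of initializations in $\mathcal{A}_m$ that satisfies (A3), the conclusions of the theorem hold for large $m$. Indeed, \eqref{eq:rate} is Lemma \ref{lemma:reduction}, and \eqref{eq:catapult} follows from Theorem \ref{th:limit} and Lemma \ref{lemma:catapult}, with a constant that is independent of the sequence. Consequently, each $\zeta \notin \mathcal{E}$ has an open neighborhood $U_\zeta$ such that the conclusions hold on $\mathcal{A}_m \cap \{\zeta_m \in U_\zeta\}$ for all large $m$. Otherwise we could select a sequence of counterexamples with $\zeta_m \to \zeta$.

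  It remains to determine the law of
  \[
    \zeta_m = \lr \, \frac{(-\mu_m)^{n_*}}{\sqrt{m}} \Big( \frac{1}{\sqrt{m}} \sum_{r=1}^m a_r \Psi(g_{r,0}) - \int f \Big).
  \]
  We have $m^{-1} \sum_r \Psi(g_{r,0})^2 \to \E \Psi(g)^2 > 0$ in probability, and $\Psi(g_{r,0}) \lesssim \log m$ on $\good$. By the central limit theorem for the signs, the bracket converges in law to a non-degenerate Gaussian. The deterministic factor in front of it has modulus in $[\lr/\mu_m, \lr]$. Hence every subsequence of widths has a further subsequence along which $\zeta_m$ converges in law to a non-degenerate Gaussian.

  This limit gives measure zero to the countable set $\mathcal{E}$. So a finite union of sets $U_\zeta$ has measure at least $1 - 1/R$. By the portmanteau theorem, the probability that the conclusions hold has limit inferior at least $1 - 1/R - C/R^2$ along the subsequence. Since $R$ and the first subsequence are arbitrary, the theorem follows.
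\end{proof}

\end{document}
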